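# Universality, noise, and query by committee

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the two-member "query by committee" algorithm with every other way of filtering queries from a random stream. Take any prior, any input distribution and any known noise model. We show that if some filter keeps its queries and prediction errors on $m$ inputs below $n$ with probability $1-1/m$, then the committee's expected totals are $O(n^2\log^2 m)$. No assumption on information gain or dimension is needed. The exponent two cannot be improved by any filter that makes polynomially many calls to a posterior sampler. We also characterize the classes on which the committee needs only polylogarithmically many queries under every prior, and show that bounded noise leaves these classes unchanged.

## 1  Introduction

A learner that pays for its labels has to decide which ones to buy. In the *query filtering* paradigm [CAL90], it watches a stream of random inputs and decides on the spot whether to ask about each. One of the simplest rules is query by committee [SOS92]: draw two hypotheses from the posterior, and ask if they disagree. This rule makes no plans and never compares one input with another. How much is lost by this? If a filter designed for the problem at hand can learn from very few labels, can the committee do so too?

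Freund, Seung, Shamir and Tishby [FSST92, FSST97] gave a sufficient condition for success. If the VC dimension is finite and the expected information gain of the queries stays above a positive constant, then the error falls exponentially with the number of queries. They verified this condition geometrically for certain linear classes, and left noisy and unrealizable concepts as an open problem. The condition is far from necessary: even a prior on two concepts can make the gain arbitrarily small. Tosh and Dasgupta [TD18] later proved that a softened committee is consistent on finite classes under bounded noise, with rates that depend on a shrinkage coefficient. These analyses do not compare the committee with the best filter for a general problem.

Such comparisons have been made for other algorithms. They include greedy bisection [Das04], methods based on the splitting index [Das05, TD17, TH20], and the agnostic learner of Price and Zhou [PZ23]. Their overhead in queries is roughly the metric entropy of the class, which can be as large as the optimal number of queries, though it may be much smaller. Price and Zhou also show that avoiding such an overhead is NP-hard. All these algorithms search among candidate queries, using many hypotheses or an explicit cover of the class. The trade-off between queries and mistakes on a stream is studied in [HY21].

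Here we show that the original committee of two is itself competitive on every problem, and that no efficient use of a posterior sampler has a better exponent. The proof does not measure information. It shows that the committee's data contain a simulated run of any other filter.

We use the Bayesian model of [HKS91], extended to allow noise. Inputs are drawn independently from a distribution $\mathcal D$ on $X$. A *teacher* is a pair $(f,\eta)$ consisting of a target $f:X\to\{0,1\}$ and a noise rate $\eta:X\to[0,1]$. It answers a query $x$ with $f(x)$, flipped independently with probability $\eta(x)$. The teacher is drawn from a prior $\mathcal P$. The noise is *known* if $\eta(x)=\eta_0(x,f(x))$ for one fixed function $\eta_0$. This includes the noiseless case. All spaces are standard Borel and all functions are jointly measurable. The prediction error of a hypothesis $g$ is
$$d(g,f)=\mathcal D\{x: g(x)\ne f(x)\}.$$

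A *filter* names a hypothesis $g_t$ before the input $x_t$ arrives, and then decides whether to query $x_t$. Its *cumulative error* on $m$ inputs is $\sum_{t\le m}d(g_t,f)$. Its *cost* is its cumulative error plus its number of queries. Let $\mathrm{OPT}_m$ be the least integer $n\ge1$ for which some filter has cost at most $n$ with probability at least $1-1/m$. The probability includes the draw of the teacher. This filter may know $\mathcal P$, $\mathcal D$ and $m$, and has unlimited computing power. Our main result is that the committee's expected cost is
$$O\big(\mathrm{OPT}_m^{\,2}\,\log^2 m\big), \tag{1}$$
with an absolute constant, at all horizons $m\geq 2$ at once.

Section 2 presents two games that show what kind of comparison is possible. Section 3 proves the simulation theorem and deduces (1). Section 4 treats unknown noise and unrealizable concepts, and gives a necessary and sufficient condition for polylogarithmically many queries. Section 5 proves that the square is unavoidable. Section 6 lists what remains open.

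## 2  Uninformative queries and the lock game

In the *lock game*, the inputs are $N$ equally likely positions, and the target is positive at a single, uniformly random position $z$. There is no noise. A filter that queries each position when it first appears finds $z$ after $N$ inputs on average, with at most $N$ queries.

When $k\ge2$ candidates remain, the committee accepts the next input with probability
$$\frac kN\cdot\frac2k\Big(1-\frac1k\Big)\le\frac2N .$$
Each query gains only $O(k^{-1}\log k)$ bits in expectation. About $N/2$ queries are needed, so the committee reads on the order of $N^2$ inputs. It is slower than its competitor by a factor equal to the competitor's number of queries. We will see that this is the worst that can happen.

One might hope to compete with the least *expected* cost of a filter. A variant of the game, using the familiar device of encoding $z$ in both unary and binary (see [PZ23]), rules this out. Let $N=2^\ell\ge8$. With probability $1-1/N$ the target is identically zero, and otherwise it is a random lock. Add $\ell+1$ equally likely *hint* inputs of total probability $N^{-2}$. For a lock, their labels are a one followed by the binary digits of $z$.

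Consider the filter that queries each hint once and predicts zero until it has them all. It waits at most $(\ell+1)^2N^2$ steps on average, with expected error at most $2/N^2$ per step. Its expected cost is therefore $O(\log^2N)$ at every horizon.

Now run the committee against the zero target. Suppose no hint has been queried and at least $N/2$ positions remain. Then the posterior probability of a lock is some $p\ge1/(2N)$. The next input is an accepted position with probability at least $p/N$, and an accepted hint with probability at most $2p/N^2$. So each query is a hint with probability at most $2/N$, and takes at most $2N^2$ steps on average. By a union bound and Markov's inequality, the committee asks $N/4$ queries within $2N^3$ inputs with probability at least $1/4$.

The committee pays in full for ruling out a rare event that the other filter can afford to handle badly. This is why $\mathrm{OPT}_m$ is defined with confidence $1-1/m$. For a filter with the usual logarithmic dependence on confidence, the requirement costs only logarithmic factors.

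## 3  The committee filter: simulation and prediction

The algorithm is that of [SOS92], with the version space replaced by the Bayesian posterior.

### The committee of two
**For $t=1,2,\dots$**

1. Draw two teachers independently from the posterior, and let $h_1,h_2$ be their targets. Use $h_1$ as the current hypothesis.

2. Receive $x_t$. If $h_1(x_t)\neq h_2(x_t)$, query it and update the posterior.

The target of a posterior draw is called a *Gibbs hypothesis*. Let $e_t$ be its expected error after $t$ inputs. Given the data, $f,h_1,h_2$ are independent and identically distributed. Hence, as observed in [FSST92], $e_t$ is also the probability that input $t+1$ is queried. So
$$K_m=e_0+\dots+e_{m-1}$$
is both the expected number of queries and the expected cumulative error. The expected cost is $2K_m$.

One convention lets us treat unknown noise at the same time. Fix a *reference rate* $\eta_0(x,y)$. We require the guarantees of competing filters, including the one defining $\mathrm{OPT}_m$, to be *tolerant*. This means that they still hold if each answer is flipped with some conditional probability between $\eta(x)$ and $\eta_0(x,f(x))$, which may depend on the teacher and on the run so far. When the noise is known we take $\eta_0$ to be the true rate, and tolerance is no restriction. When it is unknown we take $\eta_0=0$, and tolerance says that the guarantee survives a reduction of the noise.

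The idea is as follows. If the posterior is unsure about an input, the committee queries it with fair probability. If the posterior is nearly sure, the label can be guessed. We keep only those moments of the stream at which the committee's random choice was most inclined to ask. The inputs kept are still independent draws from $\mathcal D$, and each has either been answered or has a nearly certain label. We feed them to the competitor. It looks at only a few labels, so only a few guesses have to be right.

**Theorem 1** *Suppose a filter $A$ reads $s\ge1$ inputs, asks at most $Q\ge1$ queries, and with probability at least $1-\beta$ outputs a hypothesis of error at most $\epsilon$. Let $h$ be a Gibbs hypothesis of the committee after $t\ge1$ inputs. Then*
$$\Pr\big(d(h,f)>2\epsilon\big)\le2\beta+\frac{2Qs}{t}. \tag{2}$$

**Proof.** We may assume $t\ge s$, since otherwise the bound exceeds one. Let $\chi_i$ be the posterior probability that $f(x_i)=1$ just before $x_i$ is processed, and put $q_i=2\chi_i(1-\chi_i)$. Draw independent uniform numbers $U_1,\dots,U_t\in[0,1]$ in advance, and query $x_i$ exactly when $U_i<q_i$. This leaves the joint law of the teacher, inputs, queries and answers unchanged.

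Split the first $sb$ times into $s$ consecutive blocks of length $b=\lfloor t/s\rfloor$. Let $i_j$ be the time in block $j$ at which $U_i$ is smallest. Then
$$\mathbf E\,U_{i_j}=\frac1{b+1}\le \frac st .$$

The *simulated run* gives $A$ the inputs $x_{i_1},\dots,x_{i_s}$. If $A$ asks about $x_{i_j}$ and the committee queried it, pass on the teacher's answer. If the committee did not query it, let $\hat y$ be the more probable value of $f(x_{i_j})$ under the posterior at that time. Answer with $\hat y$, flipped with probability $\eta_0(x_{i_j},\hat y)$. Call this a *wrong guess* if $\hat y\ne f(x_{i_j})$. The *ideal run* uses the same random choices, but with $f(x_{i_j})$ in place of $\hat y$. The two runs coincide unless the simulated run makes a wrong guess.

We first check that the guarantee of $A$ applies to the ideal run. The index $i_j$ depends only on the $U$'s of block $j$. So $x_{i_j}$ has law $\mathcal D$, independently of the teacher, the earlier blocks and all the $U$'s. An answer for it is flipped at rate $\eta(x_{i_j})$ or at rate $\eta_0(x_{i_j},f(x_{i_j}))$, and the rate is selected before the flip is drawn. By tolerance, the ideal run fails with probability at most $\beta$.

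Next we bound the probability of a wrong guess. Let $\xi$ consist of the $U$'s, the coins of $A$, and the coins used to flip guesses. It is independent of the teacher, the inputs and the teacher's noise. Given $\xi$, each decision of the committee is a function of what it has observed. Conditioning on $\xi$ therefore leaves its posterior unchanged at every time.

Consider the event that $i_j=i$, that the simulated $A$ asks at step $j$, and that the committee does not query $x_i$. This event is determined by $\xi$, by $x_1,\dots,x_i$, and by the answers before time $i$. On it, the conditional probability of a wrong guess is
$$\min(\chi_i,1-\chi_i)\le q_i\le U_i .$$
Let $I_j$ indicate that the simulated $A$ asks at step $j$. It is a function of the coins of $A$, the earlier blocks and $x_{i_j}$, so it is independent of $U_{i_j}$. Hence
$$\Pr(\text{some wrong guess})\le\sum_{j=1}^s\mathbf E\,[I_jU_{i_j}]\le\frac st\,\mathbf E\sum_{j=1}^s I_j\le\frac{Qs}t .$$
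The output $g$ of the simulated run thus satisfies $\Pr(d(g,f)>\epsilon)\le\beta+Qs/t$.

The last step is a standard property of posterior sampling (compare [HKS91, JKDP21]). The hypothesis $g$ is a function of $\xi$ and the committee's data. Given these, $h$ and $f$ have the same law. So $\Pr(d(g,h)>\epsilon)=\Pr(d(g,f)>\epsilon)$, and the triangle inequality gives (2). $\square$

The lock game shows that the order $Qs$ cannot be improved.

The simulation occurs only in the analysis, so we may use a different competitor for each accuracy. This bounds the whole distribution of the error. To integrate the bound we use
$$\int_0^1\min(1,a/r)\,dr\le a(1+\ln t)\qquad\text{for } a\ge1/t,\ t\ge1. \tag{3}$$

**Theorem 2** *Suppose that on $m$ inputs, with probability at least $1-\beta$, some filter asks at most $Q$ queries and has cumulative error at most $M$, where $Q,M\ge1$. Then for $1\le t\le m$,*
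$$e_t\le2\beta+\frac{10\,QM\,(1+\ln t)}{t}. \tag{4}$$
*In particular, for every prior, input distribution and horizon,*
$$K_m\le13\,\mathrm{OPT}_m^{\,2}\,(1+\ln m)^2. \tag{5}$$

**Proof.** Fix $r\in(0,1]$ and let $s=\lceil4M/r\rceil\le5M/r$. Suppose $s\le t$. Run the given filter for $s$ steps, and output the pointwise majority $g$ of its hypotheses $g_1,\dots,g_s$. If it tries to exceed $Q$ queries, stop and output anything.

Wherever $g$ is wrong, at least half of the $g_j$ are wrong. So $d(g,f)\le2M/s\le r/2$ with probability at least $1-\beta$. Theorem 1 gives
$$\Pr\big(d(h,f)>r\big)\le2\beta+\frac{10\,QM}{rt}.$$
If $s>t$, the right side exceeds one and the inequality is trivial. Integrating over $r$ with (3) proves (4).

For (5), take $Q=M=\mathrm{OPT}_m$ and $\beta=1/m$. Summing (4) and adding $e_0\le1$ gives $K_m\le3+10\,\mathrm{OPT}_m^2(1+\ln m)^2$. $\square$

Since (5) holds for all priors, we can also drop the assumption that the teacher is random. The argument is the fixed-point method behind Ky Fan's minimax inequality [Fan72].

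**Corollary 3** *Let $\Theta$ be a finite set of teachers, of any size. Suppose one filter has cost at most $n\ge 1$ on $m$ inputs with probability at least $1-1/m$ against each of them. Then there is a prior with which the committee has expected cost at most $52\,n^2(1+\ln m)^2$ against every teacher in $\Theta$.*

**Proof.** For a distribution $\pi$ on $\Theta$, let $\bar\pi$ be the average of $\pi$ and the uniform distribution. Let $c(\pi,\theta)$ be the expected cost against $\theta$ of the committee with prior $\bar\pi$. For a fixed input sequence there are finitely many histories of queries and answers. On each history that is possible under $\theta$, the posterior is continuous in $\pi$, because $\bar\pi(\theta)>0$. By bounded convergence, $c(\pi,\theta)$ is continuous in $\pi$.

Map $\pi$ to the set of distributions supported on the maximizers of $c(\pi,\cdot)$. This map has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\pi$. There,
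$$\max_\theta c(\pi,\theta)=\sum_\theta\pi(\theta)c(\pi,\theta)\le2\sum_\theta\bar\pi(\theta)c(\pi,\theta)=4K_m ,$$
where $K_m$ refers to the prior $\bar\pi$. Now sum (4) with $Q=M=n$, as in the proof of (5). $\square$

## 4  Noisy and unrealizable concepts

Theorem 2 compares the committee with filters that face the same noise. We now compare it with a stronger competitor, which gets noiseless labels and sees all of its inputs before choosing any query.

Fix a concept class $C$ and the distribution $\mathcal D$. A *pool learner* receives a sample of unlabeled inputs and queries some of them, adaptively and in any order. The *pool cost* $\Lambda(\epsilon)$ is the least integer $n\ge1$ with the following property. Some pool learner, limited to $\lfloor n/\epsilon\rfloor$ inputs and $n$ noiseless queries, reaches error at most $\epsilon$ with probability at least $3/4$ for every $f\in C$.

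For $0<\gamma\le1$ and $\nu\ge0$, call $(f,\eta)$ a *$(\gamma,\nu)$-teacher* if $f\in C$ and
$$\mathcal D\{x:\eta(x)>(1-\gamma)/2\}\le\nu .$$
The case $\nu=0$ is bounded noise of arbitrary shape. A deterministic rule that lies outside $C$, but within distance $\nu$ of some $f\in C$, is a $(1,\nu)$-teacher. In this section the reference rate is $\eta_0=0$.

### 4.1  The prediction error under unknown noise

We turn a noiseless pool learner into a tolerant filter, which the committee then simulates. The construction combines known ideas: running a learner against a majority vote [Heg95, PZ23], tracking pairs of distant hypotheses [Das05, TH20], and soft multiplicative updates [Now11].

Throughout this subsection, $n$ is an integer such that $\Lambda(\epsilon)\le n$ for all $\epsilon\in[1/(4m),1]$, and $L=3n+\ln m$.

**Lemma 4** *Let $\epsilon\in(0,1]$ satisfy $\epsilon\ge64n\nu/\gamma$, and suppose $s=\lfloor n/\epsilon\rfloor\le\gamma m/32$. Put $T=\lceil32sL/\gamma^2\rceil$. There is a filter that reads $T$ inputs, asks at most $2Tn/s$ queries, and reaches error at most $3\epsilon$ with probability at least $1-2/m$. This guarantee is tolerant and holds against every $(\gamma,\nu)$-teacher.*

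**Proof.** Since $s\ge n/(2\epsilon)$, we have $\epsilon\ge16/m$.

*A finite cover.* Let $H\subseteq C$ be finite, with pairwise distances greater than $1/(2m)$. For a fixed pool and fixed coins, the learner for accuracy $1/(4m)$ has at most $2^n$ possible outputs. Each is accurate for at most one member of $H$, so $\frac34|H|\le2^n$. Choose $H$ maximal. Then $|H|^2\le e^{3n}$, and the target is within $1/(2m)$ of some $f^\circ\in H$. Call an ordered pair in $H$ *distant* if its distance exceeds $2\epsilon$.

*Query probabilities.* For any $g:X\to\{0,1\}$, run the learner for accuracy $\epsilon$ on a pool of size $s$, answering its queries with $g$. The expected number of queried pool members lying in a set $B$ is at most $s\mathcal D(B)$. It can therefore be written as $s\int_Bw_g\,d\mathcal D$, where $0\le w_g\le1$ and $\int w_g\,d\mathcal D\le n/s$.

For a distant pair $p=(h,h')$, let $c_p(x,y)\in\{0,1,2\}$ count how many of $h(x),h'(x)$ differ from $y$. With a common pool and common coins, the runs answered by $h$ and by $h'$ both succeed with probability at least $1/2$. Their outputs then differ, so they cannot both coincide with the run answered by $g$. That run must then query some $x$ with $c_p(x,g(x))\ge1$. Hence
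$$\int w_g(x)\,c_p(x,g(x))\,d\mathcal D\ge\frac1{2s}. \tag{6}$$

*The filter.* Let $E(h)$ be the number of answers so far that disagree with $h$. Put $W(h)=e^{-\gamma E(h)/4}$, and give the pair $p=(h,h')$ the weight $W_p=W(h)W(h')$. At each step, define $g(x)$ as a label $y$ minimizing $\sum_pW_p\,c_p(x,y)$, where the sum is over distant pairs. Query the new input $x$ with probability $w_g(x)$. After $T$ steps, output a member $\hat h$ of $H$ of largest weight.

*The error.* Consider the potential
$$\Phi=\sum_p W_p\big/W(f^\circ)^2 .$$
Initially $\Phi\le e^{3n}$. If $d(\hat h,f^\circ)>2\epsilon$ at the end, then $\Phi\ge1$.

Call $x$ *bad* if $f(x)\ne f^\circ(x)$ or $\eta(x)>(1-\gamma)/2$. The bad inputs have probability at most $\nu+1/(2m)\le\gamma/(32s)$.

Suppose $x$ is queried. Write $c=c_p(x,f^\circ(x))$ and $z=\gamma c/4\le\gamma/2$. The term of $p$ in $\Phi$ is multiplied by $e^{-z}$ if the answer is $f^\circ(x)$, and by $e^z$ otherwise. If $x$ is not bad, then even with reduced noise the expected multiplier is at most
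$$\cosh z-\gamma\sinh z\le1+z^2-\gamma z\le1-\gamma^2c/8 .$$
If $x$ is bad, the multiplier is at most $e^{\gamma/2}\le1+3\gamma/4\le1-\gamma^2c/8+\gamma$.

By the choice of $g$, we have $\sum_pW_pc_p(x,f^\circ(x))\ge\sum_pW_pc_p(x,g(x))$ at every $x$. Averaging over the input and using (6), the conditional expectation of the next value of $\Phi$ is at most
$$\Phi\left(1-\frac{\gamma^2}{16s}+\gamma\cdot\frac{\gamma}{32s}\right)=\Phi\left(1-\frac{\gamma^2}{32s}\right).$$
After $T$ steps, $\mathbf E\,\Phi\le e^{3n-L}=1/m$. So with probability at least $1-1/m$, the error is at most $2\epsilon+1/(2m)\le3\epsilon$.

*The queries.* Given the past, each step is a query with probability at most $n/s$. The total $Y$ therefore satisfies $\mathbf E\,e^Y\le e^{(e-1)Tn/s}$. Since $Tn/s\ge32L$,
$$\Pr(Y>2Tn/s)\le e^{-(3-e)Tn/s}\le1/m .$$
Stop the filter if it tries to exceed this budget. $\square$

**Theorem 5** *There is an absolute constant $c_0$ such that, for every prior on $(\gamma,\nu)$-teachers and every $1\le t\le m$,*
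$$e_t\le c_0\left(\frac{n^2L^2(1+\ln t)}{\gamma^4\,t}+\frac{n\nu}\gamma\right),\qquad K_m\le c_0\left(\frac{n^2L^2(1+\ln m)^2}{\gamma^4}+\frac{n\nu m}\gamma\right). \tag{7}$$

**Proof.** Let $r\in(0,1]$ satisfy $r\ge384n\nu/\gamma$. Put $\epsilon=r/6$ and $s=\lfloor n/\epsilon\rfloor$. If $s\le\gamma m/32$, apply Theorem 1 to the filter of Lemma 4. As $T\le33sL/\gamma^2$, this gives
$$\Pr\big(d(h,f)>r\big)\le\frac4m+\frac{4\cdot33^2\,s\,nL^2}{\gamma^4\,t}.$$
If $s>\gamma m/32$, the right side exceeds one. Now substitute $s\le6n/r$ and integrate with (3). The smaller values of $r$ contribute at most $384n\nu/\gamma$. Summing over $t$ bounds $K_m$. $\square$

For a rule at distance $\nu$ from $C$, take $m=\lceil1/\nu\rceil$. The committee's expected number of queries is then polynomial in $n$ and $\log(1/\nu)$, and its expected error is $\nu$ times such a polynomial.

### 4.2  A necessary and sufficient condition for few queries

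For each $x$, the posterior probability $\chi$ that $f(x)=1$ is a martingale, and $2\chi(1-\chi)$ is concave. So $e_t$ is nonincreasing, and $e_m\le K_m/m$. A bound $K_m\le c(1+\ln m)^a$ therefore implies
$$e_m\le K_m\exp\big(1-(K_m/c)^{1/a}\big).$$
The error is then exponentially small in a power of the expected number of queries. We can now say exactly when such a bound on $K_m$ holds for all priors.

**Theorem 6** *For a concept class $C$ and an input distribution $\mathcal D$, the following are equivalent.*

*(a) $\Lambda(\epsilon)$ is bounded by a polynomial in $\log(1/\epsilon)$.*

*(b) Without noise, $K_m$ is bounded by a polynomial in $\log m$, uniformly over all priors on $C$.*

*(c) For each $\gamma\in(0,1]$, $K_m$ is bounded by a polynomial in $\log m$, uniformly over all priors on $(\gamma,0)$-teachers.*

**Proof.** Theorem 5 shows that (a) implies (c), and (b) is a special case of (c).

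Assume (b), with the bound $\kappa(m)$. Given $\epsilon$, choose $m$ so that $\kappa(m)/m\le\epsilon/64$ and $\epsilon m$ is bounded by a polynomial in $\log(1/\epsilon)$. Run the committee on $m$ inputs, and stop it if it tries to exceed $32\kappa(m)$ queries. By Markov's inequality, it fails to reach error $\epsilon/2$ with probability at most $1/16$, averaged over its prior.

Let $H\subseteq C$ be finite. Each randomized pool learner with these two budgets has a vector of failure probabilities indexed by $H$, and these vectors form a convex set. Some vector in the set has all coordinates below $1/8$. Otherwise a separating hyperplane would give a prior on $H$ under which every such learner fails with probability at least $1/8$, contrary to the previous paragraph.

Counting outputs as in Lemma 4 now shows that a subset of $C$ with pairwise distances above $\epsilon$ has at most $\frac87\,2^{32\kappa(m)}$ members. As $\epsilon$ was arbitrary, $C$ has a finite cover of every radius.

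Take $H$ to be a cover of radius $\min(\epsilon/2,1/(8m))$. With probability at least $7/8$, a target in $C$ agrees on the whole pool with its nearest member of $H$. The learner for $H$ therefore reaches error $\epsilon$ with probability at least $3/4$ for every target in $C$. Thus $\Lambda(\epsilon)\le\lceil\max(32\kappa(m),\epsilon m)\rceil$, which proves (a). $\square$

Condition (a) is known to hold when the VC dimension is finite and the disagreement coefficient is uniformly bounded [Han14]. It also holds for homogeneous halfspaces under isotropic log-concave distributions [BL13]. By Theorem 6, any such result for any noiseless algorithm passes to the committee, under every prior and with bounded noise.

## 5  A lower bound for filters that sample the posterior

Could a larger committee, or one that looks ahead, remove the square from (5)? We allow such methods a generous interface to the prior. An *oracle filter* knows $X$, $\mathcal D$ and $m$. It may submit any set of labeled examples, true or invented, to an oracle. The oracle returns the full truth table of a draw from the prior conditioned on those examples, or reports that no concept is consistent with them. The filter has no other access to the prior, and its computation is otherwise unlimited. The noiseless committee of two is an oracle filter that makes $2m$ calls.

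Our example has $n$ locks, each with $n$ positions. A few secret locks determine a key, and the key points to a note on which the solutions of all the locks are written. The note resembles the cheat sheets of [ABK16]. An error-correcting code prevents the filter from finding the secret locks by varying one lock at a time.

**Theorem 7** *For every sufficiently large $n=2^\ell$ there are a finite set $X$ with uniform $\mathcal D$, a horizon $n\le m\le n^5$, and a family of noiseless priors such that:*

*(i) every prior in the family has $\mathrm{OPT}_m=O(n\ell^2)$;*

*(ii) every oracle filter that makes at most $n^{\ell/3}$ calls has, for some prior in the family, cost at least $n^2/64$ with probability at least $9/10$.*

Thus even a superpolynomial number of calls leaves a cost of $\Omega(\mathrm{OPT}_m^2/\log^4m)$.

**Proof.** Let $F$ be the field with $n$ elements. Let $Z\subseteq F^F$ be the Reed–Solomon code of value tables of polynomials of degree less than $n/2$. It has $n^{n/2}$ codewords. Two distinct codewords agree in fewer than $n/2$ places, and any $n/2$ coordinates of a uniform codeword are independent and uniform.

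A *key* is an element of $\{1,\dots,n^2\}$. There are *lock inputs* $(j,v)\in F^2$, and *note inputs* $(a',j,b)$, where $a'$ is a key, $j\in F$ and $1\le b\le\ell$. So $|X|=n^2+n^3\ell$, and we set $m=n|X|$. Identify $F$ with $\{0,1\}^\ell$. For a codeword $z$ and a key $a$, define
$$f_{z,a}(j,v)=\mathbf 1[z_j=v],\qquad f_{z,a}(a',j,b)=\mathbf 1[a'=a]\cdot(\text{bit } b\text{ of }z_j). \tag{8}$$

Let $k=\ell^2$. A prior in the family is specified by a list $S\in F^k$ of secret locks and a map $\psi$ from $F^k$ to keys. Write $z_S$ for the coordinates of $z$ listed in $S$, and put $\phi(z)=\psi(z_S)$. The prior chooses $f_{z,\phi(z)}$ with $z$ uniform in $Z$.

*A good filter.* Use two phases of $s=\lceil|X|\ln(2m|X|)\rceil$ inputs each. For large $n$ we have $2s\le m$. With probability at least $1-1/m$, every input appears in both phases. In the first phase, query each position of each secret lock once, and compute the key. In the second, query each note input with that key once. This determines the target with at most $kn+n\ell$ queries.

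Predict zero during both phases, and the target afterwards. A target has at most $n+n\ell$ positive inputs, so the cumulative error is at most $2s(n+n\ell)/|X|=O(n\ell^2)$. This proves (i).

*Implementing the oracle.* Given labeled examples, list the codewords $z$ for which $f_{z,a}$ is consistent for at least one key $a$. Go through this list in uniformly random order, *evaluating* $\phi$ at each codeword, and return the first consistent $f_{z,\phi(z)}$. If there is none, report this. The output has the required distribution.

*A null experiment.* Fix an oracle filter that makes at most $J=\lfloor n^{\ell/3}\rfloor$ calls. We may assume that it never repeats a query. Put
$$R=n^2/64,\qquad u=n/8,\qquad B=64Jn^2 .$$
Draw a codeword $z^*$, a key $a^*$, a list $S$, and a function $\phi_0$ from $Z$ to keys, all uniformly and independently. Run the filter with $\phi_0$ in place of $\phi$ inside the oracle. Answer lock queries according to $z^*$, and answer all note queries with zero. Stop the run if it tries to exceed $R$ queries or $B$ distinct evaluations.

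Let $V$ be the set of evaluated codewords. Let $\omega$ consist of the inputs, $\phi_0$, and the coins of the filter and the oracle. The run depends only on $\omega$ and $z^*$. We bound the probabilities of five events.

1. *The evaluation limit is reached.* An evaluation at a new codeword ends its oracle call with conditional probability at least $1/n^2$. So $\mathbf E|V|\le Jn^2$, and this event has probability at most $1/64$.

2. *At least $u$ answers are positive.* Fix $\omega$, and fix the places of the first $u$ positive answers among the $R$ queries. This determines $u$ distinct lock inputs that must all be positive for $z^*$, which has probability at most $n^{-u}$. The event has probability at most $\binom Ru n^{-u}\le(e/8)^u$.

3. *Fewer than $u$ answers are positive, and the run names $z^*$.* We say that a run *names* $z$ if $z\in V$, or if one of its hypotheses differs from the labels of $z$ on at most $n/2$ lock inputs. The labels of distinct codewords differ on more than $n$ lock inputs, so a run names at most $B+m$ codewords. Given $\omega$, a run is determined by the places of its positive answers. So at most $\sum_{i<u}\binom Ri\le(eR/u)^u\le n^u$ runs are relevant. Since $z^*$ is independent of $\omega$, the event has probability at most $n^u(B+m)/n^{n/2}$.

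4. *Some queried note has key $a^*$.* The key $a^*$ is independent of the run, so the probability is at most $R/n^2=1/64$.

5. *Two distinct codewords in $V\cup\{z^*\}$ agree on $S$.* The list $S$ is independent of $V$ and $z^*$. A fixed pair agrees on $S$ with probability at most $2^{-k}$. The event has probability at most $(B+1)^22^{-k}=O(n^42^{-\ell^2/3})$.

These probabilities sum to at most $1/32+o(1)$.

*The real experiment.* Use the same $\omega$, $z^*$, $a^*$ and $S$, and choose $\psi$ during the run. Start by setting $\psi(z^*_S)=a^*$, so that the target is $f_{z^*,a^*}$. Whenever the oracle evaluates a codeword $z$ with $\psi(z_S)$ still undefined, set $\psi(z_S)=\phi_0(z)$. Fill in the remaining values at random at the end. Each value is a fresh uniform key when it is assigned. Hence $\psi$ is a uniformly random map, independent of $S$, $z^*$, the inputs and the coins. This is a true run of the filter on a random prior from the family.

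Suppose none of the five events occurs. Then $z^*\notin V$, and the codewords in $V\cup\{z^*\}$ have distinct restrictions to $S$. By induction on the steps, the real run agrees with the null run for as long as the latter lasts: every evaluation returns $\phi_0(z)$, and every note query returns zero.

If the null run is stopped, the real filter asks more than $R$ queries. Otherwise each of its $m$ hypotheses is wrong on more than $n/2$ lock inputs, so its cumulative error exceeds $mn/(2|X|)=n^2/2$. In both cases the cost is at least $n^2/64$. Averaging over $S$ and $\psi$ gives a prior for which (ii) holds. $\square$

## 6  Summary and open questions

A committee of two can simulate any filter, with a slowdown proportional to that filter's number of queries. Consequently its expected queries and errors are bounded, up to logarithms, by the square of the best cost achievable with high confidence. No filter that makes polynomially many calls to a posterior sampler has a smaller exponent in general. The committee needs polylogarithmically many queries under all priors exactly when some pool learner needs polylogarithmically many labels and a nearly linear number of inputs. Bounded noise does not change this condition.

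Three questions remain. First, our logarithmic factors yield a stretched exponential learning curve, so the bound of [FSST92] is sharper where its hypothesis holds. We do not know which problems give a pure exponential. Second, the comparison with noiseless pool learners in (7) involves the fourth power of $n$, and we do not know the best power. Third, the committee must sample from a posterior that models the noise, and the prior in Corollary 3 is not explicit. It is open whether an explicit two-member rule has the same guarantees against an arbitrary teacher.
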